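# The Cost of Individual Fairness under Statistical Parity: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao (2021) gives a Wasserstein lower bound on the error of any attribute-blind regressor that satisfies statistical parity. He also shows the benefits of making the regressor individually fair, that is, Lipschitz. We determine how much this second requirement can add to the cost of the first.

For smooth data and $\ell_p$ loss, let $q=\min\{p,2\}$. We prove that some $\rho$-Lipschitz regressor with exact statistical parity comes within $O(\rho^{-q/(q+1)})$ of the optimal fair risk. We then construct a smooth distribution with two groups and one feature on which this order is exact. Under squared loss, excess risk $\epsilon$ therefore requires a Lipschitz constant of order $\epsilon^{-3/2}$ in the worst case. The exponent remains sharp in every dimension, using two groups if $p\ne2$ and three if $p=2$. The reason is that infinitely smooth data can force every optimal fair regressor to be discontinuous on a fractal of almost full dimension.

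## 1 Introduction

A score used for lending or admissions may have to meet three demands at once. It should not read the protected attribute. Its distribution should be the same in every group, which is *statistical parity*. It should also give close scores to close individuals, which is *individual fairness* (Dwork et al., 2012).

Zhao (2021) brings these demands together for regression. He proves that, under statistical parity, the $\ell_p$ errors of two groups sum to at least the $W_p$ distance between their target distributions. Individual fairness appears there as a benefit: it controls the accuracy gap between groups, and it turns Wasserstein-close representations into approximately fair predictions. His lower bound does not depend on the Lipschitz constant. Later work characterizes the optimal attribute-blind fair regressor (Divol and Gaucher, 2024; Generali Lince et al., 2026), but optimizes over all measurable functions.

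In this paper we measure the cost of individual fairness against that exact optimum. Smoothing one jump at slope $\rho$ affects a fraction of about $1/\rho$ of the population, so one might expect a cost of order $1/\rho$ on smooth data. The worst case is polynomially larger. Informally:

> *Under statistical parity and squared loss, $\rho$-individual fairness costs $O(\rho^{-2/3})$ on every smooth distribution. The exponent cannot be improved, because statistical parity can force accurate regressors to oscillate at arbitrarily small scales, even when the data do not.*

The upper bound limits how far any lower bound for fair regression can be raised by assuming individual fairness. Our examples show that this limit is reached.

## 2 Preliminaries

**Notation.** Let $\mu$ be the law of $(X,A,Y)$, where $X\in[0,1]^d$, $A\in\{0,\dots,k-1\}$ and $Y\in[-1,1]$. Write $\mu_a$ for the law given $A=a$. Fix $p\ge1$ and put $q=\min\{p,2\}$. Throughout, $\rho\ge1$. Positive constants $c,C$ may depend on $\mu$, $p$ and the regularity exponent below. They never depend on $\rho$ or on the regressor.

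**Fairness Definitions.** A regressor is a measurable function $\widehat Y=h(X)$. A randomized regressor is a Markov kernel $K$, with $\widehat Y\sim K(X,\cdot)$. Neither sees $A$. Let $K_\sharp\mu_a$ be the law of $\widehat Y$ in group $a$. We call $K$ *fair* if it satisfies statistical parity, meaning that $K_\sharp\mu_a$ does not depend on $a$. A regressor $h$ is *$\rho$-individually fair* if it is $\rho$-Lipschitz in the Euclidean norm.

**Fair Regression.** The group risks and the joint risk are
$$R_a(K)=\mathbb E_{\mu_a}|\widehat Y-Y|^p,\qquad R(K)=\mathbb E_\mu|\widehat Y-Y|^p .$$
Let $R^*$ be the infimum of $R$ over fair randomized regressors. We study
$$\Delta(\rho)=\inf\{R(h):h\text{ is fair and }\rho\text{-Lipschitz}\}-R^* .$$

**Wasserstein Distance.** We write $W_p$ for the $p$-Wasserstein distance and use the bound $|\int\varphi\,d(\nu-\nu')|\le\operatorname{Lip}(\varphi)\,W_1(\nu,\nu')$. Zhao's lower bound for fair regressors reads
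$$R_0^{1/p}+R_1^{1/p}\ge W_p(Y_\sharp\mu_0,Y_\sharp\mu_1).\tag{1}$$

**Regularity.** For $0<s\le1$, let $\mathcal C^s$ be the space of $s$-Hölder functions on the cube. For $1<s\le2$, let it be the space of functions with an $(s-1)$-Hölder gradient. Both carry their usual norms.

**Definition 2.1.** The distribution $\mu$ is *$s$-regular* if $X$ has a density $\pi_a\in\mathcal C^s$ in each group, and the functions
$$L_a(x,t)=\pi_a(x)\,\mathbb E\big[|t-Y|^p\mid X=x,A=a\big]$$
are bounded in $\mathcal C^s$, as functions of $x$, uniformly over $t\in[-1,1]$.

It is *smooth* if each $\mu_a$ is a finite sum of measures $w(x)\,dx\,\delta_{f(x)}(dy)$ with $w\ge0$ and $f$ infinitely differentiable.

Every smooth distribution is $q$-regular, because $|\cdot|^p$ is locally $\mathcal C^q$.

## 3 Main Results

This section answers the following question.

> *Once statistical parity has been paid for, how much more accuracy must be given up to treat similar individuals similarly?*

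**A Simple Example.** We begin with a distribution on which (1) is an equality, but no individually fair regressor attains the optimal fair risk.

**Example 3.1 (An oscillating target).** Let $p=2$, $s\in(0,2]$ and $\kappa\in(0,1)$. Take two equally likely groups, with $X_2,\dots,X_d$ uniform and independent of everything else.

- In group 1, $X_1$ has a smooth density with half its mass supported in $(\frac13,\frac23)$, where $Y=1$, and half in $(\frac23,1)$, where $Y=-1$.
- In group 0, $X_1$ has a smooth density supported in $(0,\frac13)$, equal to a positive constant on an interval $I$, and $Y=f(X_1)$.

To define $f$, pack disjoint intervals $I_j=(a_j,a_j+\ell_j)$ into $I$, with $\ell_j=c_0j^{-1/\kappa}$. Fix a nonzero $g\in C_c^\infty(0,1)$ with $|g|\le\frac12$ and $g(1-u)=-g(u)$. Set $f(x)=\sum_j\ell_j^s\,g((x-a_j)/\ell_j)$. This distribution is $s$-regular.

Fairness gives $R_1\ge\mathbb E_{\mu_0}(|\widehat Y|-1)^2$. Writing $\varsigma\in\{\pm1\}$ for the sign of $\widehat Y$, we get
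$$2R\ge\mathbb E_{\mu_0}\Big[2\Big(\widehat Y-\frac{f+\varsigma}{2}\Big)^2+\frac{(1-\varsigma f)^2}{2}\Big]\ge\frac12\,\mathbb E_{\mu_0}(1-|f|)^2 .$$
For equality, predict $(f+\operatorname{sgn}f)/2$ in group 0, with a uniformly random sign where $f=0$. In group 1, sample from the same law conditioned on having sign $Y$. Then $R_0=R_1=R^*=\frac14W_2^2(Y_\sharp\mu_0,Y_\sharp\mu_1)$, so (1) is tight.

Now restrict a fair $\rho$-Lipschitz $h$ to a segment $I_j\times\{z\}$. If $h$ has no zero there, its sign is constant. The integral of the second term in the bracket then exceeds its minimum by at least $c\ell_j^{s+1}$. If $h$ has a zero, then $|h|\le\frac18$ on a length at least $c\min\{\ell_j,1/\rho\}$, where the first term is at least $\frac1{32}$. Hence
$$\Delta(\rho)\ge c\sum_j\min\{\ell_j^{s+1},1/\rho\}\ge c\,\rho^{-1+\kappa/(s+1)} .$$

Here the oscillation was put into the target by hand, and its effect weakens as $s$ grows. In Sections 3.2 and 3.3 it comes from statistical parity itself.

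### 3.1 The Cost of Individual Fairness under Exact Parity

**Theorem 3.1.** *Let $\mu$ be $s$-regular with $0<s\le2$, for any $d$ and $k$. For every fair randomized regressor $K$ with values in $[-1,1]$ and every $\rho\ge1$, there is a deterministic, exactly fair, $\rho$-Lipschitz regressor $h$ such that*
$$|R_a(h)-R_a(K)|\le C\rho^{-s/(s+1)}\quad\text{for every group }a .$$
*In particular, $\Delta(\rho)\le C\rho^{-s/(s+1)}$. For smooth $\mu$, this gives $\Delta(\rho)\le C\rho^{-q/(q+1)}$.*

**Remark.** The theorem shows that $R^*$ is also the infimum over deterministic fair regressors. It controls each group's risk separately, so if $K$ equalizes the group risks, then $h$ does so up to $O(\rho^{-s/(s+1)})$. By Example 3.1, the exponent is sharp for squared loss and two groups, for every $s\le2$ and every $d$.

### 3.2 A Matching Lower Bound, Even under Approximate Parity

**Theorem 3.2.** *For every $p\ge1$ there is a smooth distribution with $d=1$ and two equally likely groups such that every $\rho$-Lipschitz regressor satisfies*
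$$R(h)+C\,W_1(h_\sharp\mu_0,h_\sharp\mu_1)\ \ge\ R^*+c\,\rho^{-q/(q+1)} .$$
*Consequently $\Delta(\rho)=\Theta(\rho^{-q/(q+1)})$. Moreover, no deterministic fair regressor attains $R^*$.*

**Remark.** On one interval, the optimal rule tosses a coin between two distant predictions. A deterministic regressor must imitate the coin by alternating between them. Alternating $N$ times costs about $N/\rho$ in transitions. It also leaves an imbalance between the groups at scale $1/N$, which costs about $N^{-q}$ to remove. Balancing the two terms gives the exponent.

The bound also applies to Zhao's representation method. For a predictor $h\circ g$, take $\rho$ to be the end-to-end Lipschitz constant and bound the penalty by $C\operatorname{Lip}(h)\,W_1(g_\sharp\mu_0,g_\sharp\mu_1)$.

### 3.3 Extension to Every Dimension

A second, irrelevant feature could replace the coin in Theorem 3.2. Higher dimensions therefore need an obstruction that randomness cannot remove.

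**Theorem 3.3.** *Let $p\ge1$, $d\ge1$ and $\kappa\in(0,1)$. Let $k=2$ if $p\neq2$, and $k=3$ if $p=2$. There is a smooth distribution with $k$ equally likely groups and the following properties.*

1. *We have $\Delta(\rho)\ge c\,\rho^{-1+\kappa/(q+1)}$ for all $\rho\ge1$. The same lower bound holds for the excess risk of every fair random mixture of $\rho$-Lipschitz regressors.*
2. *The optimum $R^*$ is attained, and by a deterministic regressor if $d\ge2$. There is a Cantor set $\mathcal K$ of Hausdorff dimension $\kappa$ such that every optimal fair regressor is discontinuous on $\mathcal K\times[0,1]^{d-1}$. More precisely, each neighborhood of each point of this set contains two sets of positive probability, with $\widehat Y\ge\frac14$ on one and $\widehat Y\le-\frac14$ on the other.*

**Remark.** As $\kappa\to1$, the exponent in part 1 tends to that of Theorem 3.1. Larger values of $k$ follow by splitting a group into identical copies.

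For $p=2$, replacing $Y$ by $\mathbb E[Y\mid X]$ changes $R$ by a constant. Theorems 3.2 and 3.3 then hold with a noiseless target $Y=f(X)$, where $f\in C^\infty$.

The construction uses at most nine smooth pieces. Parity at one prediction value forces a decision made at one input to be repeated at two other inputs, on a smaller scale. Iterating this rule produces the Cantor set.

## 4 Related Work

**Fair Regression.** With access to $A$, the cost of statistical parity under squared loss is a Wasserstein barycenter problem (Chzhen et al., 2020; Le Gouic et al., 2020). Without access to $A$, Agarwal et al. (2019) and Taturyan et al. (2024) compute randomized regressors by Lagrangian duality. We use the same duality to certify optimality.

For two groups and squared loss, Divol and Gaucher (2024) characterize the blind optimum by optimal transport, and Generali Lince et al. (2026) treat relaxed parity. Their optimum is deterministic under a nondegeneracy assumption, and they impose no Lipschitz constraint. Our distributions depend on a single coordinate and are not designed to meet that assumption.

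**Tradeoff between Group and Individual Fairness.** The tension between the two notions goes back to Dwork et al. (2012). The closest work is Xu and Strohmer (2024). They show that optimal attribute-aware post-processing conflicts with a Lipschitz condition imposed across groups, because it gives different predictions at the same input. A blind regressor cannot have this conflict. To our knowledge, no rate for $\Delta(\rho)$ was previously known.

**Purification and Microstructure.** Dvoretzky, Wald and Wolfowitz (1951) remove randomization under finitely many atomless measures, without any regularity guarantee. De Pascale, Louet and Santambrogio (2014) prove that Lipschitz maps are dense among transport maps between two regular densities. They also find an $\varepsilon|\log\varepsilon|$ cost for a gradient penalty in a planar example. Theorem 3.1 is a quantitative result of this kind for several measures at once.

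The coin in Theorem 3.2 adapts the classical mass-splitting example of optimal transport (Villani, 2009, Chapter 4). The balance between oscillation and transition costs is the one behind the $\varepsilon^{2/3}$ law of Müller (1993). Gladkov, Kolesnikov and Zimin (2019) found a fractal optimizer for a different problem with smooth data, namely transport with prescribed pairwise marginals. Our proofs do not rely on these results.

## 5 Conclusion

On smooth data, $\rho$-individual fairness adds at most $O(\rho^{-q/(q+1)})$ to the cost of statistical parity, and this exponent is sharp in every dimension. These are worst-case statements, with constants that depend on the distribution.

One case remains open: squared loss with exactly two groups, $d\ge2$, and infinitely smooth data. Example 3.1 shows that $2/3$ is sharp there for $2$-regular data. We do not know whether further smoothness improves it.

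## A Missing Proofs

### A.1 Proof of Theorem 3.1

We average $K$ near each cube of a grid and lay out the resulting predictions on concentric shells. A small correction makes parity exact.

Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be an $L^2([0,1]^d)$-orthonormal basis of the span of the functions $\pi_a-\pi_0$. Then $\sigma\in\mathcal C^s$, $\int\sigma=0$ and $\int\sigma\sigma^{\top}=I$. A kernel $K$ is fair exactly when $\int\sigma(x)K(x,\cdot)\,dx=0$. If $N=0$, all terms involving $\sigma$ below are zero.

**Step 1: averaging.** Divide $[0,1]^d$ into cubes $Q$ of side $\ell=1/n$, with $n\ge2$ and centers $c_Q$. Write $\sigma_Q=\sigma(c_Q)$ and $\operatorname{avg}_Q=\ell^d\sum_Q$.

In one dimension, take the piecewise linear hat functions at the centers, extending the two outer ones by the value 1 up to the boundary. Let $\Lambda_Q$ be their tensor products. Then $\sum_Q\Lambda_Q=1$ and $\int\Lambda_Q=\ell^d$. Also $\sum_Q\Lambda_Q(x)c_Q=x$ outside the boundary layer of width $\ell/2$.

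Let $b(x)=1/\ell$ in this layer and $b(x)=1$ elsewhere, so $\int b\le1+d$. For $g$ bounded in $\mathcal C^s$, Taylor's formula gives
$$\Big|\sum_Q\Lambda_Q(x)g(c_Q)-g(x)\Big|\le C\ell^sb(x),\tag{2}$$
$$\Big|\frac{g(x)+g(2c_Q-x)}2-g(c_Q)\Big|\le C\ell^s\qquad(x\in Q).\tag{3}$$
In the layer, (2) uses $\ell^{\min\{s,1\}}\le\ell^{s-1}$.

Define probability measures $K_Q=\ell^{-d}\int\Lambda_Q(x)K(x,\cdot)\,dx$. Let $\nu$ be the probability measure proportional to
$$\mathrm{Leb}|_{[-1,1]}+\int b(x)K(x,\cdot)\,dx .$$
The normalizing constant is at most $3+d$. By (2) and the fairness of $K$, every Borel set $B$ satisfies
$$\operatorname{avg}_QK_Q(B)\le C\nu(B),\qquad\big|\operatorname{avg}_Q\sigma_QK_Q(B)\big|\le C\ell^s\nu(B).\tag{4}$$
In particular, $|\operatorname{avg}_Q\sigma_Q|\le C\ell^s$.

**Step 2: shells.** On $Q$, put $v(x)=(2\|x-c_Q\|_\infty/\ell)^d$. This function is $(2d/\ell)$-Lipschitz and equals 1 on $\partial Q$. It sends the uniform law on $Q$ to the uniform law on $[0,1]$. Let
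$$M_Q(u)=\ell^{-d}\int_{Q\cap\{v\le u\}}\sigma\qquad(0\le u\le1),$$
and extend $M_Q$ continuously to $\mathbb R$ with slope $\sigma_Q$. The shells are symmetric about $c_Q$, so (3) gives
$$|M_Q(u')-M_Q(u)-(u'-u)\sigma_Q|\le C\ell^s|u'-u| .\tag{5}$$

**Step 3: exact parity.** For $\theta\in(0,1]$, let $F_Q$ be the distribution function of $(1-\theta)K_Q+\theta\nu$. For $t\in\mathbb R$ and $\xi\in\mathbb R^N$, define
$$\Gamma_t(\xi)=\operatorname{avg}_QM_Q\big(F_Q(t)+\langle\xi,\sigma_Q\rangle\big).$$
We have $\operatorname{avg}_Q\sigma_Q\sigma_Q^\top\to I$ as $n\to\infty$. By (5), the map $\xi\mapsto\xi-\Gamma_t(\xi)$ is therefore a $\frac12$-contraction once $n\ge n_0(\mu)$. Hence $\Gamma_t$ has a unique zero $\xi(t)$. This zero is $0$ for $t<-1$, and also for $t\ge1$, since $\int\sigma=0$.

For $t<t'$, the contraction property, (4) and (5) give
$$|\xi(t')-\xi(t)|\le2\,|\Gamma_{t'}(\xi(t))-\Gamma_t(\xi(t))|\le C\ell^s\,\nu((t,t']),$$
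with $C$ independent of $\theta$. Choose $\theta=C_1\ell^s$ with $C_1$ so large that
$$|\langle\xi(t')-\xi(t),\sigma_Q\rangle|\le\tfrac\theta2\,\nu((t,t']),$$
and increase $n_0$ so that $\theta\le1$.

Then $G_Q=F_Q+\langle\xi,\sigma_Q\rangle$ is nondecreasing and right-continuous. It is the distribution function of a probability measure $\widetilde K_Q$ on $[-1,1]$ with
$$\widetilde K_Q\ge(1-\theta)K_Q+\tfrac\theta2\nu .\tag{6}$$
In particular, $\widetilde K_Q\ge c\theta\,\mathrm{Leb}|_{[-1,1]}$. So the quantile function $G_Q^{-1}(u)=\min\{t\in[-1,1]:G_Q(t)\ge u\}$ is $(C/\theta)$-Lipschitz on $[0,1]$, and $G_Q^{-1}(1)=1$.

Set $h=G_Q^{-1}\circ v$ on $Q$. The pieces agree on the cube boundaries, so $h$ is $C_2n^{1+s}$-Lipschitz. It is exactly fair, because
$$\int_{\{h\le t\}}\sigma=\operatorname{avg}_QM_Q(G_Q(t))=\Gamma_t(\xi(t))=0\quad\text{for all }t .$$

**Step 4: risk.** On $Q$, the function $h$ is symmetric about $c_Q$ and sends the uniform law to $\widetilde K_Q$. Applying (3), (6) and (2) in turn,
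$$\begin{aligned}R_a(h)&=\operatorname{avg}_Q\int L_a(c_Q,t)\,\widetilde K_Q(dt)+O(\ell^s)\\&=\operatorname{avg}_Q\int L_a(c_Q,t)\,K_Q(dt)+O(\ell^s)=R_a(K)+O(\ell^s).\end{aligned}$$
Take the largest $n$ with $C_2n^{1+s}\le\rho$. If no $n\ge n_0$ qualifies, then $\rho$ is bounded, and $h=0$ works after enlarging $C$.

Finally, clipping predictions to $[-1,1]$ preserves fairness and does not increase risk. This gives the bound on $\Delta$. ∎

### A.2 Building Blocks for the Lower Bounds

Cut the range of $x_1$ into finitely many equal intervals, called *blocks*. Parametrize each affinely by $u\in[0,1]$, and write $z=(x_2,\dots,x_d)$. A $\rho$-Lipschitz regressor is also $\rho$-Lipschitz in $u$. Each block carries three pieces of smooth data:

- a *weight* $\omega\in C_c^\infty(0,1)$, with $\omega\ge0$;
- a *charge* $e(u)\in\mathbb R^{k-1}$, which describes the imbalance between groups;
- a *loss* $L(u,t)=\sum_j\alpha_j(u)|t-f_j(u)|^p$, a finite sum with $\alpha_j>0$ and $|f_j|\le1$ on $[0,1]$.

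Let $m$ be the measure equal to $\omega(u)\,du\,dz$ on each block. For a kernel $K$, write $K_\sharp(em)=\int e\,K(x,\cdot)\,dm$. In each construction we will exhibit a kernel $K^*$ with $K^*_\sharp(em)=0$. In particular, $\int e\,dm=0$.

Let $v_1,\dots,v_{k-1}$ be the standard basis and $v_0=-\sum_{a\ge1}v_a$. For small $\beta>0$, define equally likely groups by
$$\mu_a=\frac1Z\Big(1+\frac{\beta\langle v_a,e\rangle}{\sum_j\alpha_j}\Big)\sum_j\alpha_j\,\delta_{f_j}(dy)\,dm,\qquad Z=\int\sum_j\alpha_j\,dm .$$
These are probability measures. The distribution is smooth, because the weights vanish near the ends of the blocks. By construction,
$$R(K)=\frac1Z\int\mathbb E\,L(u,\widehat Y)\,dm,\qquad K_\sharp\mu_a-K_\sharp\mu_{a'}=\frac\beta Z\big\langle v_a-v_{a'},K_\sharp(em)\big\rangle.\tag{7}$$
So $K$ is fair exactly when $K_\sharp(em)=0$.

We use a Lagrange multiplier $\lambda:\mathbb R\to\mathbb R^{k-1}$ in one of two settings:

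- **(I)** $k=2$ and $\lambda(t)=-|t|$;
- **(II)** $k=3$, $p=2$ and $\lambda(t)=\big(\mathbf 1_{t>0},\,(|t|-1)^2\big)$.

The *slack* $S(u,t)\ge0$ is $L(u,t)+\langle e(u),\lambda(t)\rangle$ minus its minimum over $t$. Suppose that $K^*_\sharp(em)=0$ and that $K^*$ is supported on $\{S=0\}$. Then every $K$ of finite risk satisfies
$$Z\big(R(K)-R(K^*)\big)+\int\big\langle\lambda,dK_\sharp(em)\big\rangle=\int\mathbb E\,S(u,\widehat Y)\,dm .\tag{8}$$
In particular, $R(K^*)=R^*$.

We need two types of block. Each has smooth designated *outputs*, with absolute values in $[\frac14,\frac34]$.

- An *anchor* has one output $\tau(u)$. Its charge is $-1$ in (I) and $(-1,0)$ in (II).
- A *switch* has two outputs $t_-(u)<0<t_+(u)$. The first coordinate of its charge is $+1$.

In both types, we require that $S$ vanish at the outputs and that
$$S(u,t)\ge c\,\operatorname{dist}(t,\text{outputs at }u)^q\quad\text{for all }t\in\mathbb R.\tag{9}$$

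**Lemma A.1.** *Anchors with any such output exist in both settings. Switches with outputs $t_\pm$ exist in each of these cases:*

*(a) in setting (I), if $t_-+t_+=0$;*

*(b) in setting (I), if $p\ne2$ and $|t_-+t_+|\le\gamma_p$, for a constant $\gamma_p>0$;*

*(c) in setting (II), if $t_-+t_+>0$. Here the second coordinate of the charge is positive.*

*Proof.* We first record a growth estimate. Let
$$\Phi(t)=\alpha|t-\tau|^p+\alpha'|t-\tau'|^p+\Psi(t),$$
where $\Psi$ is convex and $\alpha,\alpha',|\tau-\tau'|$ are bounded below by a positive constant. If $\tau$ minimizes the sum of the last two terms, then
$$\Phi(t)-\Phi(\tau)\ge c|t-\tau|^q.\tag{10}$$
For $p\le2$, this follows from the first term. For $p>2$, the sum of the first two terms has second derivative bounded below by a positive constant, so $\Phi$ is strongly convex with minimizer $\tau$.

*Anchors.* The function
$$L^\circ=|t-\tau|^p+|t-\tau-\tfrac14|^p+|t-\tau+\tfrac14|^p$$
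satisfies (10). In (I), take $L=L^\circ+\alpha|t-\operatorname{sgn}\tau|^p$ with $\alpha p(1-|\tau|)^{p-1}=1$. The convex function $\alpha|t-\operatorname{sgn}\tau|^p+|t|$ is then minimized at $\tau$, which gives (9). In (II), take a large multiple of $L^\circ$ and use $|\mathbf 1_{t>0}-\mathbf 1_{\tau>0}|\le16(t-\tau)^2$.

*Switches.* Put $\bar t=(t_++t_-)/2$ and $g=(t_+-t_-)/2$.

For (b), define even and odd functions
$$E_b(\zeta)=|\zeta+b|^p+|\zeta-b|^p,\qquad O_b(\zeta)=|\zeta+b|^p-|\zeta-b|^p .$$
When $p=1$, we assign $|\cdot|$ the derivative 0 at the origin. Then
$$\frac{O_1'(1)}{O_1(1)}=\frac p2,\qquad\lim_{b\to0}\frac{O_b'(1)}{O_b(1)}=p-1 .$$
These differ because $p\ne2$. So for some $b\in(0,1)$, a linear combination $O$ of $O_1$ and $O_b$ has $O(1)=1$ and $O'(\pm1)=0$. Let $E$ be the positive multiple of $E_1+E_b$ with $E'(1)=1$. Set
$$L(u,t)=g\,E(\zeta)+\bar t\,O(\zeta),\qquad\zeta=(t-\bar t)/g .$$
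For small $|\bar t|$, this is a loss with targets $t_\pm$ and $\bar t\pm bg$, and its coefficients are bounded below by a positive constant. It satisfies
$$\partial_tL(u,t_\pm)=\pm1,\qquad L(u,t_+)-L(u,t_-)=2\bar t=|t_+|-|t_-| .$$
Thus (10) applies to $L-t$ at $t_+$ and to $L+t$ at $t_-$, and the two minimum values agree. Since $L+\lambda=\min\{L-t,L+t\}$, we obtain (9).

For (a), we have $\bar t=0$. The same construction works for every $p$, with $b=\frac12$ and no term $O$.

For (c), let $P(t)$ equal $(t-t_-)^2$ for $t\le0$ and $(t-t_+)^2$ for $t>0$. Up to a term independent of $t$,
$$P(t)=(1-g)\Big(t-\frac{\bar t}{1-g}\Big)^2+4\bar tg\,\mathbf 1_{t>0}+g(|t|-1)^2 .$$
Note that $0<\bar t/(1-g)<1$. Take the first term divided by $4\bar tg$ as the loss, and take $e=(1,1/(4\bar t))$. Then $S=P/(4\bar tg)$, which satisfies (9). ∎

On switches and anchors, let $\overline Y$ be the output nearest to $\widehat Y$, breaking ties toward $t_-$. Put $D=|\widehat Y-\overline Y|$, so that $S(u,\widehat Y)\ge cD^q$. Integrals involving $\overline Y$ or $D$ run over these blocks only.

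### A.3 Proof of Theorem 3.2

Work in setting (I) with $d=1$. Put $\tau(u)=(1+u)/4$. Fix a weight $w$ equal to 1 on $I=[\frac14,\frac34]$. Use a switch with outputs $\pm\tau$ and weight $w$. Add two anchors with outputs $\tau$ and $-\tau$, each of weight $w/2$.

Let $K^*$ choose either output of the switch with probability $\frac12$, and predict the designated output on each anchor. The charges cancel, so $K^*$ is optimal.

If a deterministic fair $h$ were optimal, (8) would give $D=0$ almost everywhere. Fairness at positive predictions would then require $w\cdot(\mathbf 1_{h>0}-\frac12)=0$ almost everywhere on the switch. This is impossible.

Now let $h$ be $\rho$-Lipschitz. Put
$$W=W_1(h_\sharp\mu_0,h_\sharp\mu_1),\qquad\mathcal E=R(h)-R^*+\Big(1+\frac1{2\beta}\Big)W .$$
Since $\lambda$ is 1-Lipschitz, (7)–(9) give
$$\mathcal E\ge W+c\int D^q\,dm .\tag{11}$$
We may assume $\mathcal E\le1$.

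View $h$ on the switch as a function of $u$, and let $\mathcal Z=\{u\in I:h(u)=0\}\cup\partial I$. Define $\chi(u)=\operatorname{sgn}(h(u))\operatorname{dist}(u,\mathcal Z)$ on $I$, and $\chi=0$ elsewhere on $\mathbb R$. Then $\chi$ is 1-Lipschitz. The test function $\varphi(t)=\chi(4t-1)$ is 4-Lipschitz and vanishes for $t\le0$. Therefore
$$\frac12\int_I\operatorname{dist}(u,\mathcal Z)\,du=\int\varphi(\overline Y)\,e\,dm\le CW+4\int D\,dm\le C\mathcal E^{1/q},\tag{12}$$
by (7), (11) and Hölder's inequality.

Divide $I$ into $N=\lceil\rho^{1/(q+1)}\rceil$ equal intervals. There are two cases.

- At least half of them contain no zero of $h$. Then the left side of (12) is at least $c/N$, so $\mathcal E\ge cN^{-q}$.
- At least half of them contain a zero. Each of these contains an interval of length $c/\rho$ on which $|h|\le\frac18$, and hence $D\ge\frac18$. By (11), $\mathcal E\ge cN/\rho$.

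Both cases give $\mathcal E\ge c\rho^{-q/(q+1)}$. The matching upper bound on $\Delta$ is Theorem 3.1. ∎

### A.4 Proof of Theorem 3.3

Work in setting (I) if $p\ne2$, and in setting (II) if $p=2$.

**Step 1: a self-similar function.** Let $r=2^{-1/\kappa}<\frac12$ and $\eta=(1-2r)/4$. Define
$$\iota_1(u)=\eta+ru,\qquad\iota_2(u)=1-\eta-r+ru .$$
Their images of $[0,1]$ lie in $[\eta,1-\eta]$ and are separated by the gap $G=(\eta+r,\,1-\eta-r)$. Their attractor is a Cantor set of dimension $\log2/\log(1/r)=\kappa$.

For a finite word $\mathbf i$ in $\{1,2\}$, possibly empty, let $\iota_{\mathbf i}$ be the corresponding composition. The intervals $\iota_{\mathbf i}G$ are pairwise disjoint.

Choose disjoint closed intervals $J^0,J^1\subset G$ of positive length. Choose $\psi\in C_c^\infty(G)$ with $0\le\psi\le1$, equal to 0 on $J^0$ and to 1 on $J^1$. Extending functions by zero to $\mathbb R$, let $\phi=\sum_{\mathbf i}\psi\circ\iota_{\mathbf i}^{-1}$. Then $0\le\phi\le1$ and
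$$\phi=\psi+\phi\circ\iota_1^{-1}+\phi\circ\iota_2^{-1}.\tag{13}$$
Fix a weight $w$ equal to 1 on $[\eta,1-\eta]$, so that $w\phi=\phi$.

**Step 2: the distribution.** Put $U(u)=-\frac12+\gamma u$ and $V(u)=\frac12+\gamma(1+u)$. For small $\gamma>0$, Lemma A.1 provides the blocks below. The last column defines $K^*$ on the switches. On the anchors, $K^*$ predicts the designated output.

| Block | Weight | Outputs | Probability of the positive output |
|---|---|---|---|
| switch 0 | $w$ | $U(u),\ V(u)$ | $\phi$ |
| switch $j=1,2$ | $rw$ | $U(u),\ V(\iota_ju)$ | $1-\phi$ |
| switch 3 | $(1-2r)w$ | $U(u),\ V(0)$ | $1-\phi$ |
| anchor | $w$ | $U(u)$ | |
| anchor | $\psi+w\circ\iota_1^{-1}+w\circ\iota_2^{-1}$ | $V(u)$ | |
| anchor | any with integral $(1-2r)\int(w-\phi)$ | $V(0)$ | |

All weights and outputs are smooth. The rough function $\phi$ enters the distribution only through one integral.

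We check that the first coordinate of the charge cancels under $K^*$. Densities on the ranges of $U$ and $V$ are written in the coordinate $u$.

- On the range of $U$, the switches deposit density $w(1-\phi)+w\phi=w$.
- On the range of $V$, they deposit density $\phi+\sum_{j=1,2}(w-\phi)\circ\iota_j^{-1}$. By (13), this is the weight of the second anchor.
- At $V(0)$, they deposit an atom of mass $(1-2r)\int(w-\phi)$.

The three anchors cancel these three contributions.

In setting (II), the second coordinate of the switches' charge deposits a finite positive measure $\nu$ on $\mathbb R\setminus\{0\}$. Add two blocks with losses $(t\mp1)^2$, charge $(0,-1)$ and total weights $\nu(\mathbb R_\pm)$. Their slacks $(t\mp1)^2-(|t|-1)^2$ vanish on $\mathbb R_\pm$. On these blocks, let $K^*$ sample from $\nu$ conditioned on $\mathbb R_\pm$. This cancels the second coordinate.

In both settings, $K^*$ is now fair and supported on $\{S=0\}$, so it is optimal. If $d\ge2$, using $x_2$ as the random seed makes it deterministic.

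**Step 3: near-optimal regressors follow $\phi$.** Let $K$ be fair with finite risk, and put $\mathcal E=R(K)-R^*$. By (8) and (9),
$$\int\mathbb E\,D^q\,dm\le C\mathcal E.\tag{14}$$
Let $b_j(u)$ be the probability that $\overline Y>0$ at position $u$ of switch $j$, averaged over $z$. Measure the deviations from $K^*$ by
$$\delta_0=b_0-\phi,\qquad\delta_j=1-b_j-\phi\quad(j=1,2,3).$$

Let $\bar\sigma$ be the signed measure obtained by pushing the first coordinate of $em$ forward under $\overline Y$. Subtract the corresponding measure for $K^*$, which is zero. Apart from an atom at $V(0)$, this shows that $\bar\sigma$ has density
$$\begin{aligned}&w\big(-\delta_0+r\delta_1+r\delta_2+(1-2r)\delta_3\big)&&\text{on the range of }U,\\&w\delta_0-\sum_{j=1,2}(w\delta_j)\circ\iota_j^{-1}&&\text{on the range of }V.\end{aligned}$$

Fix $n\ge0$ and $J\in\{J^0,J^1\}$. Set
$$J_n=\bigcup_{|\mathbf i|=n}\iota_{\mathbf i}J,\qquad F=J_0\cup\dots\cup J_n,\qquad T=U(F)\cup V(F).$$
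We have $w=1$ on $F$ and $\iota_j^{-1}(F)\cap[0,1]=F\setminus J_n$. The integral over $T$ therefore telescopes:
$$\bar\sigma(T)=r\int_{J_n}(\delta_1+\delta_2)+(1-2r)\int_F\delta_3 .$$
On $F$, the function $\phi$ is identically 0 or identically 1. All the $\delta_j$ then have the same sign on $F$, so
$$r\int_{J_n}|\delta_1|\le|\bar\sigma(T)| .$$

By fairness, the charge pushed forward under $\widehat Y$ is zero. Hence
$$|\bar\sigma(T)|\le\int\Pr\big(\mathbf 1_T(\widehat Y)\ne\mathbf 1_T(\overline Y)\big)\,dm .$$
For any $\epsilon>0$, this event requires that $D>\epsilon$ or that $\overline Y$ lie within $\epsilon$ of $\partial T$. The set $\partial T$ has at most $2^{n+3}$ points. The image of $m$ under $\overline Y$ has density at most $C$, apart from the atom at $V(0)$. That atom is at distance at least $\gamma\eta$ from $T$. Using (14), we conclude that
$$\int_{J_n}|\delta_1|\le C\big(2^n\epsilon+\mathcal E\epsilon^{-q}\big)\qquad\text{for }0<\epsilon<\gamma\eta,\tag{15}$$
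with $C$ independent of $n$ and $\epsilon$.

**Step 4: proof of part 2.** If $\mathcal E=0$, then $D=0$ almost surely. Letting $\epsilon\to0$ in (15) gives $\delta_1=0$ almost everywhere on every $J_n^0$ and $J_n^1$. Thus, on switch 1, we have almost surely $\widehat Y\ge\frac14$ over $J^0_n$ and $\widehat Y\le-\frac14$ over $J^1_n$.

Every neighborhood of a point of the attractor contains some $\iota_{\mathbf i}G$, and hence an interval of each kind. Take $\mathcal K$ to be the copy of the attractor in switch 1.

**Step 5: proof of part 1.** Let $K$ be a fair mixture, given by a random $\rho$-Lipschitz function $h$ drawn independently of the data. This includes deterministic regressors.

Since $|J_n|=|J|(2r)^n$, taking $\epsilon=c_1r^n$ in (15), with $c_1$ small, gives a constant $c_2>0$ such that
$$\mathcal E\le c_22^nr^{n(q+1)}\quad\Longrightarrow\quad\int_{J_n}|\delta_1|\le\tfrac14|J_n|\ \text{ for both }J=J^0\text{ and }J=J^1 .$$
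Suppose the left-hand condition holds. Draw $h$, and independently draw $z$, a word $\mathbf i$ of length $n$, and points $u^0\in J^0$ and $u^1\in J^1$, all uniformly. With probability at least $\frac12$, on switch 1 we have $\overline Y>0$ at $(\iota_{\mathbf i}u^0,z)$ and $\overline Y<0$ at $(\iota_{\mathbf i}u^1,z)$.

In that event, continuity gives a point of $\iota_{\mathbf i}G$ where $h(\cdot,z)$ equals the midpoint of the two outputs. At this point $D\ge\frac14$. The function $D$ is $2\rho$-Lipschitz in $u$, so $D\ge\frac18$ on a subinterval of $\iota_{\mathbf i}G$ of length at least $c\min\{r^n,1/\rho\}$. The $2^n$ intervals $\iota_{\mathbf i}G$ are disjoint, and switch 1 has weight $r$ on them. Averaging and using (14) gives $\mathcal E\ge c\,2^n\min\{r^n,1/\rho\}$.

Whether or not the condition holds, we have shown that
$$\mathcal E\ge c\,2^n\min\{r^{n(q+1)},\,1/\rho\}\qquad\text{for every }n\ge0 .$$
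Take the largest $n$ with $r^{n(q+1)}\ge1/\rho$. Then $2^{n+1}=r^{-\kappa(n+1)}>\rho^{\kappa/(q+1)}$, and therefore $\mathcal E\ge c\,\rho^{-1+\kappa/(q+1)}$. ∎
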